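# Learning single-index models almost optimally under any log-concave distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time approximation scheme for agnostically learning single-index models. The covariates may follow any log-concave distribution, the bounded responses are arbitrary, and the unknown link is monotone or has a fixed number of monotone pieces. For every fixed $\gamma>0$, the method reaches square loss $(1+\gamma)\mathrm{OPT}+\varepsilon$ in time polynomial in the dimension and in $1/\varepsilon$. For general monotone links, the best earlier guarantee was a constant factor under Gaussian covariates. The method combines a regression tree with a semidefinite procedure that locates rare events.

## 1 Introduction

Many responses depend on a large number of measurements through a single score. The electricity used by a household, for instance, depends on the weather mostly through a felt temperature: consumption first falls and then rises as this score increases. Such relations are described by a *single-index model*
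$$f(x)=h(w\cdot x),$$
where both the direction $w$ and the link $h$ are unknown. Since the model is never exact, one would like to predict nearly as well as the best such function, whose loss is written $\mathrm{OPT}$, without assuming anything about how the responses arise. This is the *agnostic* problem.

The classical approach alternates isotonic regression with gradient steps [14], and is designed for well-specified models. In the agnostic case, loss of order $\sqrt{\mathrm{OPT}}$ is attainable for monotone Lipschitz links [12], and loss $O(\mathrm{OPT})$ under upper and lower bounds on the slope of the link [25]. Wang, Zarifis, Diakonikolas and Diakonikolas [24] obtained $O(\mathrm{OPT})+\varepsilon$ for essentially all monotone links when the covariates are Gaussian. They left non-Gaussian covariates open. Under log-concave laws, Zheng [26] has since obtained a constant factor for classification by affine halfspaces, and classification by multi-index models is studied in [9].

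These guarantees lose at least a constant factor, so they say nothing when the best model explains only a moderate share of the variance. The factor one is out of reach in polynomial time under lattice assumptions, even for Gaussian covariates [10]. The natural target is therefore a factor $1+\gamma$. To our knowledge, it had been reached only for particular known links, such as halfspaces [5, 8] and ReLUs [6, 27].

We reach it for every log-concave law and every unknown link with a bounded number of monotone pieces, with no continuity or slope condition. Polynomial regression alone fails for two reasons: $\mathrm{OPT}$ may be far smaller than the variance of the response, and this variance may come from rare events. We show that in either case one can efficiently find a useful way to cut the space in two.

The impurity of our tree is a variant of the square-root criterion of Kearns and Mansour [16]. Rare events are located by filtering [7] and by the certifiable anti-concentration approach to list-decodable estimation [13, 15, 20]. We prove the certificate that this approach needs, using stochastic localization [11] and the recent solution of the Kannan–Lovász–Simonovits (KLS) conjecture [2, 3]. Certificates of quasi-polynomial size for certain non-Gaussian laws were given in [1].

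Section 2 introduces the problem and Section 3 gives the algorithm and its guarantees. All proofs are in the Appendix.

## 2 Setting

### 2.1 Presentation of the model

Let $(X,Y)$ be a random pair in $\mathbb R^d\times[0,1]$.

**Assumption 2.1 (Log-concave covariates).** *The vector $X$ has a log-concave density.*

This density is unknown, and so are its mean and covariance. The law of $Y$ given $X$ is arbitrary.

Let $\mathcal F_J$ be the class of functions $h(w\cdot x)$ for which $\mathbb R$ can be partitioned into at most $J$ intervals, with $h$ monotone on each. We set
$$\mathcal L(f)=\mathbb E(Y-f(X))^2,\qquad \mathrm{OPT}=\inf_{f\in\mathcal F_J}\mathcal L(f).$$
By clipping, it is enough to consider $f$ with values in $[0,1]$.

**Remark on the number of pieces.** Some limit on oscillation is needed, since rapidly oscillating periodic links are hard to learn under lattice assumptions [22].

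### 2.2 Data

We receive independent copies of $(X,Y)$. We count arithmetic operations on real numbers. As is customary, linear and semidefinite programs of polynomial size are treated as solvable in polynomial time to inverse-polynomial accuracy.

**Objective: for fixed $J$ and $\gamma$, find $\hat f$ with $\mathcal L(\hat f)\le(1+\gamma)\mathrm{OPT}+\varepsilon$ in time polynomial in $d/\varepsilon$.**

### 2.3 Preliminary partitioning procedure

A *cell* is an intersection $K$ of halfspaces with $\mathbb P(K):=\mathbb P(X\in K)>0$. Conditioning on a cell preserves Assumption 2.1. Let $s_K$ be the standard deviation of $Y$ given $X\in K$. For a small $\beta>0$, define the impurity
$$\Psi(K)=\mathbb P(K)^{1-\beta}s_K .$$
The exponent penalizes small cells. Suppose that a halfspace cuts $K$ into parts with relative masses $q_1,q_2$ and standard deviations $s_1,s_2$. Its *gain* is the relative decrease of impurity,
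$$1-\big(q_1^{1-\beta}s_1+q_2^{1-\beta}s_2\big)/s_K .$$
We call the cut *$\tau$-useful* if its gain, $q_1$ and $q_2$ are all at least $\tau$.

**Revisited objective: in each cell, either fit a nearly optimal polynomial or find a useful cut.**

## 3 Methods and results

### 3.1 Main procedure and results

Algorithm 1 proposes cuts inside one cell. Its first step deals with rare events. It calls a subroutine Isolate (Subsection A.3), which reweights the observations lying in an event so that they resemble a hidden convex set overlapping that event. Its second step deals with responses that are well predicted by a polynomial.

> **Algorithm 1: the procedure Candidates**
>
> **Input:** observations from a cell, with responses in $\varepsilon\mathbb Z\cap[0,1]$.
>
> **Main procedure:**
> 1. For each event $S$ of the form $\{Y>u\}$ or $\{Y<u\}$, run Isolate to obtain a law $R$, with mean $z$. Then:
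>    - (a) minimize $\sum_i\ell(X_i)_+$ over affine $\ell$ with $\ell(z)=1$, and list the halfspace $\{\ell\ge1\}$;
>    - (b) minimize $\mathbb E_R\ell^2$ over affine $\ell$ of sample variance one, and record the direction of $\ell$.
> 2. Record the directions given by Lemma A.5.
> 3. For each recorded direction $v$ and each point $X_i$ of a fresh sample, list $\{x:v\cdot x>v\cdot X_i\}$.
>
> **Output:** the listed halfspaces.

The first theorem meets the revisited objective. It is stated for the cell $\mathbb R^d$, and applies to any other cell by conditioning.

**Theorem 3.1.** *For all $J\ge1$ and $\gamma\in(0,1)$ there are constants $\beta,k,C$ with the following property. Let $\varepsilon\in(0,1/2]$ and let Assumption 2.1 hold. Suppose that $Y\in\varepsilon\mathbb Z\cap[0,1]$ has standard deviation at least $\varepsilon$. Then Candidates runs in time $(d/\varepsilon)^C$, and for every $f\in\mathcal F_J$ at least one of the following holds.*

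1. *Some polynomial $P$ of degree at most $k$ satisfies $\mathcal L(P)\le(1+\gamma)\mathcal L(f)$.*
2. *With probability at least $1/C$, Candidates lists a $\tau$-useful cut, where $\tau=\varepsilon^3/C$.*

It is proved in Subsection A.4. Algorithm 2 applies it recursively, with fresh observations at every step.

> **Algorithm 2: the procedure SplitFit**
>
> **Input:** observations, an accuracy $\varepsilon$, and $\beta,k,\tau$ from Theorem 3.1.
>
> **Main procedure:** Round the responses down to multiples of $\varepsilon$. Starting from $\mathbb R^d$, process each cell $K$ as follows.
> 1. If the estimate of $\mathbb P(K)$ is at most $2\varepsilon^{1/\beta}$, or that of $s_K$ is at most $2\varepsilon$, declare $K$ a leaf.
> 2. Otherwise run Candidates repeatedly in $K$. If some listed cut is estimated to be $\tau/2$-useful, make this cut and process both parts. If none is, declare $K$ a leaf.
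>
> **Output:** the function equal, on each leaf, to the least-squares polynomial of degree at most $k$, clipped to $[0,1]$.

Our main result is the following.

**Theorem 3.2.** *For all $J\ge1$ and $\gamma\in(0,1)$ there is a constant $C$ with the following property. Let $\varepsilon\in(0,1/2]$ and let Assumption 2.1 hold. Then SplitFit, run at accuracy $\varepsilon/20$, uses at most $(d/\varepsilon)^C$ observations and operations, and with probability at least $1-\varepsilon$ its output satisfies*
$$\mathcal L(\hat f)\le(1+\gamma)\,\mathrm{OPT}+\varepsilon .$$

It is proved in Subsection A.5.

**Remark on the scope of the result.** The predictor is a piecewise polynomial, so the learner is improper, unlike those of [24, 26]. The exponent $C$ comes partly from a compactness argument, and we give no explicit bound on it. We use the KLS inequality as a cited theorem; its proofs [2, 3] are recent preprints.

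**Remark on unbounded responses.** If only $\mathbb EY^4\le B^4$ is known, clipping $Y$ at $\pm M$ moves it by at most $B^2/M$ in $L^2$. After rescaling, Theorem 3.2 therefore holds with a running time that is also polynomial in $B$.

### 3.2 Special case when $h$ is monotone or known

For $J=1$, the benchmark is the best monotone single-index model. Theorem 3.2 then extends the prediction guarantee of [24] to all log-concave laws and lowers its constant factor to $1+\gamma$. For larger $J$, the same algorithm competes with every fixed link that has finitely many monotone pieces. Examples are the phase retrieval links $|t|$ and $t^2$, polynomials of fixed degree, and indicators of arbitrarily short intervals.

## Conclusion

Under log-concave covariates, single-index models can be learned agnostically within any fixed factor larger than one. It remains open whether the predictor can itself be taken in $\mathcal F_J$, and how the exponent must depend on $\gamma$ and $J$.

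## A Proofs and technical results

### A.1 Results from the literature

Log-concavity is preserved by affine maps and by conditioning on convex sets. In the following facts, $X$ is log-concave and the constants do not depend on its law or dimension.

**(F1)** (KLS inequality, [3, Theorem 1.1], after a linear change of variables.) If $X$ has covariance $\Sigma$, then $\operatorname{Var}F(X)\le C_0\,\mathbb E[\nabla F^\top\Sigma\nabla F]$ for every locally Lipschitz $F$.

**(F2)** ([4].) A polynomial $P$ of degree $j$ satisfies $\|P(X)\|_4\le C(j)\|P(X)\|_2$. An affine function $\ell$ satisfies $\mathbb P(|\ell(X)|<u\|\ell(X)\|_2)\le Cu$.

**(F3)** (See [19].) An isotropic log-concave density is at most $1$ in dimension one, and at most $C$ in dimension two. In dimension one, $\mathbb P(|X|>t)\le e^{1-t}$, and the density at $t$ is at least $c\min\{\mathbb P(X\le t),\mathbb P(X\ge t)\}$.

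**(F4)** (Bernstein's weighted approximation theorem.) For every bounded continuous $b$ on $\mathbb R$ and all $c,\eta>0$, there is a polynomial $\varphi$ with $|\varphi(z)-b(z)|\le\eta e^{c|z|}$ for all $z$.

**(F5)** (Nussbaum's theorem, [21, Chapter 14].) Let $\Phi$ be a linear functional on $\mathbb R[z_1,\dots,z_m]$ that is nonnegative on squares, with $\Phi(1)=1$ and $\Phi(z_i^{2j})\le(Cj)^{2j}$ for all $i,j$. Then $\Phi$ is integration against a unique probability measure. This measure has an exponential moment, so polynomials are dense in its space $L^4$.

Sampling estimates below follow from Chebyshev's inequality with (F2), or from uniform convergence over halfspaces and slabs. For these estimates, polynomially many observations give any prescribed inverse-polynomial accuracy and failure probability.

### A.2 Existence of an anti-concentration certificate

A *pseudo-expectation* of degree $k_0$ is a linear functional $\tilde{\mathbb E}$ on polynomials in a vector $v$, of degree at most $k_0$, such that
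$$\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}p^2\ge0,\qquad \tilde{\mathbb E}[(|v|^2-1)p]=0$$
whenever the degrees permit. For fixed $k_0$, these are semidefinite constraints of polynomial size.

We write $a\le_sb$ if $b-a$ is a sum of squares modulo $|v|^2-1$. The degrees of these squares will never depend on the dimension or on the law of $X$. We use the following observation, as in [17].

> (∗) If a quadratic form is nonnegative on polynomials in $x$, and $F_v(x)$ is a polynomial in $(v,x)$, then the value of the form at $F_v$ is a sum of squares in $v$.

Let $X$ be log-concave, possibly supported on an affine subspace, and let $Z=v\cdot X$. By (F1) and (∗), $\operatorname{Var}Z^j\le_sC_0j^2\,\mathbb EZ^2\,\mathbb EZ^{2j-2}$. In particular,
$$\mathbb EZ^4\le_sC_1(\mathbb EZ^2)^2,\qquad C_1=1+4C_0.\tag{1}$$
If $\mathbb EXX^\top\preceq I$, we also have (compare [23])
$$\mathbb EZ^j\le_s(C_1j)^j,\qquad j=2,4,8,\dots\tag{2}$$
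Indeed, $z^{2j}+(2c)^j-2cz^{2j-2}$ is nonnegative for $c>0$, hence a sum of squares. Taking $c=C_0j^2$ gives $\mathbb EZ^{2j}\le_s2(\mathbb EZ^j)^2+(2C_0j^2)^j$, and (2) follows by induction.

**Lemma A.1 (Anti-concentration certificate).** *For all $B,\eta>0$ there are $k_0$, $\delta>0$ and a univariate polynomial $\psi$, which is a square and is at least $1$ on $[-\delta,\delta]$, such that*
$$\tilde{\mathbb E}\big[\mathbb EZ^2\cdot\mathbb E\psi(Z)\big]\le\eta$$
*for every log-concave $X$, in any dimension, with $\mathbb EXX^\top\preceq BI$, and every pseudo-expectation of degree $k_0$.*

*Proof.* By scaling we may take $B=1$.

*Step 1: localization.* Let $\xi_t=tX+W_t$, with $W$ an independent Brownian motion, and let $\mathbb E_t$ be the conditional expectation given $(\xi_u)_{u\le t}$. The conditional law of $X$ is its original law reweighted by $\exp(\xi_t\cdot x-t|x|^2/2)$. It is log-concave, and its covariance is at most $I/t$ by the Brascamp–Lieb inequality. For a polynomial $F$, the filtering equation reads $d\,\mathbb E_tF=\operatorname{Cov}_t(F,X)\cdot dW'_t$, with $W'$ a Brownian motion.

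Fix a univariate polynomial $\varphi$ and put $M_t=\mathbb E_t\varphi(Z)$, a polynomial in $v$. We claim that, if the degree of $\tilde{\mathbb E}$ is large in terms of that of $\varphi$,
$$\tilde{\mathbb E}\mathbb E(M_t-M_0)^2\le C_0t\,\tilde{\mathbb E}\mathbb E\varphi(Z)^2,\qquad
\tilde{\mathbb E}\mathbb E(M_{t+u}-M_t)^4\le\frac{9u^2}{t^2}\,\tilde{\mathbb E}\mathbb E\varphi(Z)^4.\tag{3}$$

For the first bound, write $G(\xi_t)=\mathbb E_tF-\mathbb EF$ and $U(x)=\mathbb EG(tx+W_t)$. Then $\nabla U(x)=\mathbb E[G(tx+W_t)W_t]$, so $\mathbb E|\nabla U(X)|^2\le t\,\mathbb EG^2$. By (F1),
$$\mathbb EG^2=\operatorname{Cov}(F(X),U(X))\le(\mathbb EF^2\cdot C_0t\,\mathbb EG^2)^{1/2}.$$
Thus $\mathbb EG^2\le C_0t\,\mathbb EF^2$ for all $F$, and (∗) applies.

For the second bound, call its left side $D(u)$. On each path, $|\operatorname{Cov}_{t+u}(F,X)|^2\le\mathbb E_{t+u}F^2/t$ for all $F$. Itô's formula, (∗) and the Cauchy–Schwarz inequality give
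$$D'(u)\le\frac6t\,\tilde{\mathbb E}\mathbb E\big[(M_{t+u}-M_t)^2\varphi(Z)^2\big]\le\frac6t\big(D(u)\,\tilde{\mathbb E}\mathbb E\varphi(Z)^4\big)^{1/2}.$$
Integrating from $D(0)=0$ proves (3).

*Step 2: passing to a limit.* Take any sequence of pairs $(X,\tilde{\mathbb E})$ whose degrees tend to infinity. Given the path $\xi$, draw independent points $X_{t,i}$ from the conditional law at time $t$, for all rational $t\ge0$ and all $i\ge1$. Each has the same marginal law as $X$.

Each pair defines a functional $p\mapsto\tilde{\mathbb E}\mathbb E\,p((v\cdot X_{t,i})_{t,i})$ on polynomials in countably many variables. It is nonnegative on squares. By (2) and Cauchy–Schwarz, its value at each monomial stays bounded along the sequence. A subsequence therefore converges at every polynomial. By Cauchy–Schwarz again, the limit satisfies (2) for all even $j$, with $2C_1$ in place of $C_1$.

By (F5) and Kolmogorov's extension theorem, the limit is the moment functional of real random variables $Z_{t,i}$. Uniqueness in (F5) shows that they share one law, with $\mathbb Ee^{c|Z_{t,i}|}\le2$ for a universal $c>0$. It also shows that their joint law is invariant under permutations of the index $i$ at any fixed $t$.

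By de Finetti's theorem, the empirical measure of $(Z_{t,i})_i$ converges to a random probability measure $\nu_t$. For polynomials $\varphi_a$ we have
$$\mathbb E\prod_a\nu_{t_a}(\varphi_a)=\mathbb E\prod_a\varphi_a(Z_{t_a,a})=\lim\tilde{\mathbb E}\mathbb E\prod_a\mathbb E_{t_a}\varphi_a(Z).$$
Hence (3) holds for $\nu_t(\varphi)$, with ordinary expectations. By density in $L^4$, it extends to $\varphi=\mathbf 1_{\{0\}}$. Writing $\pi_t=\nu_t(\{0\})$, we obtain
$$\mathbb E(\pi_t-\pi_0)^2\le C_0t,\qquad\mathbb E(\pi_{t+u}-\pi_t)^4\le9u^2/t^2.\tag{4}$$
The covariance bound of Step 1 gives $\mathbb E(Z_{t,1}-Z_{t,2})^2\le2/t$.

Finally, let $V_t=C_1\nu_t(z^2)^2-\nu_t(z^4)$. Inequality (1), applied to the conditional laws, gives $\mathbb E[V_tp^2]\ge0$ for every polynomial $p$ in the $Z_{t,i}$. Letting $p$ tend to $\mathbf 1\{V_t<0\}$ in $L^4$ shows that $V_t\ge0$ almost surely.

*Step 3: $\nu_0$ has no atom at zero unless it is a point mass.* We have
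$$\nu_t(z^2)^2\le(1-\pi_t)\nu_t(z^4)\le C_1(1-\pi_t)\nu_t(z^2)^2 .$$
So either $\pi_t=1$ or $\pi_t\le1-1/C_1$. Let $\Omega_t=\{\pi_t=1\}$. By (4), $\mathbb P(\Omega_t\triangle\Omega_{t+u})\le9C_1^4u^2/t^2$. Subdividing time intervals more and more finely shows that the events $\Omega_t$, $t>0$, coincide almost surely. By the first bound in (4), they coincide with $\Omega_0$.

Since $\mathbb E\pi_t=\mathbb E\pi_0$, we get for every $\rho>0$
$$\begin{aligned}\mathbb E[\pi_0\mathbf 1_{\Omega_0^c}]=\mathbb E[\pi_t\mathbf 1_{\Omega_t^c}]&\le C_1\mathbb E[\pi_t(1-\pi_t)]=C_1\mathbb P(Z_{t,1}=0,\ Z_{t,2}\ne0)\\&\le C_1\Big(\frac2{t\rho^2}+\mathbb P(0<|Z_{0,1}|\le\rho)\Big).\end{aligned}$$
Letting $t\to\infty$ and then $\rho\to0$ gives $\pi_0\in\{0,1\}$ almost surely. The measure $\sigma=\mathbb E[\nu_0(z^2)\,\nu_0]$ therefore has no atom at $0$. It also satisfies
$$\int e^{c|z|/2}d\sigma\le C,\qquad\int\varphi\,d\sigma=\lim\tilde{\mathbb E}[\mathbb EZ^2\cdot\mathbb E\varphi(Z)]\quad\text{for every polynomial }\varphi,$$
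with $C$ universal.

*Step 4: choice of $\psi$.* Consider all measures $\sigma$ that arise in this way. Their uniform exponential moment and a diagonal argument show that they form a weakly compact set. So for every $\eta_0\in(0,1)$ there is $\delta_0>0$ such that $\sigma([-\delta_0,\delta_0])\le\eta_0$ for all of them. Otherwise one of them would have an atom at $0$.

Take a continuous $b$ supported in $[-\delta_0,\delta_0]$, with $0\le b\le2=b(0)$. By (F4), choose $\varphi$ with $|\varphi-b|\le\eta_0e^{c|z|/4}$, and put $\psi=\varphi^2$. Then $\psi\ge1$ near $0$. For small $\eta_0$, every $\sigma$ satisfies $\int\psi\,d\sigma\le8\eta_0+2C\eta_0^2<\eta$. If no degree $k_0$ worked for this $\psi$, a sequence of counterexamples would yield a $\sigma$ with $\int\psi\,d\sigma\ge\eta$, a contradiction. ∎

### A.3 The subroutine Isolate

**Lemma A.2 (Isolating a convex set).** *For every $\alpha\in(0,1)$ there are $A\ge1$ and a randomized polynomial-time procedure with the following property. Let $S$ be an observable event, and let $H$ be an unknown convex set such that*
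$$p:=\mathbb P(H)\ge\varepsilon^3,\qquad\mathbb P(S\cap H)\ge\alpha\max\{\mathbb P(S),p\}.$$
*From $N\ge(d/\varepsilon)^A$ observations, the procedure computes weights in $[0,1]$ on those lying in $S$. With probability at least $1/A$, the total weight is at least $pN/A$, and the normalized weights form a law $R$ such that, for all affine $\ell$,*
$$A^{-1}\mathbb E[\ell^2\mid H]\le\mathbb E_R\ell^2\le A\,\mathbb E[\ell^2\mid H],\qquad\mathbb E_R\ell^4\le A(\mathbb E_R\ell^2)^2.\tag{5}$$

*Proof.* Append a coordinate equal to $1$ to each point, so that affine functions become linear, and let $M=\mathbb E[XX^\top\mid H]$. Let $\mathcal S$ and $\mathcal H$ be the sets of observations in $S$ and $H$. Put $\mathcal G=\mathcal S\cap\mathcal H$ and $g=|\mathcal G|$. With $c$ a small universal constant, set
$$a=\frac\alpha2,\quad B=\frac4{ca^3},\quad\Lambda=\frac{16C_1B^2}{a^2},\quad T=\Big\lfloor\frac{16\Lambda}a\Big\rfloor+1,\quad\zeta=\frac{a^2}{256},\quad\eta=\frac{a^2\zeta^3}{128T}.$$
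Take $k_0\ge4$, $\delta$ and $\psi$ from Lemma A.1. With probability at least $1/2$, the sample has the following properties, on which we condition.

- We have $g\ge a\max\{|\mathcal S|,|\mathcal H|,pN\}$.
- The average of $xx^\top$ over $\mathcal H$ is at most $2M$.
- For every $v$, at most $g/4$ points of $\mathcal H$ satisfy $(v\cdot x)^2<ca^2v^\top Mv$. This uses (F2).
- The moments of $M^{-1/2}x$ over $\mathcal H$, up to order $k_0$, are within a sufficiently small inverse polynomial of their expectations.

Start from weights $\omega=1$ on $\mathcal S$. We will only decrease them, and will maintain $\omega(\mathcal G)\ge g/2$. Under this invariant, the normalized law $R$ satisfies, for all $\phi\ge0$,
$$R(\mathcal G)\ge\frac a2,\qquad\mathbb E_R[\phi\mathbf 1_{\mathcal G}]\le\frac2a\operatorname{avg}_{\mathcal H}\phi,\qquad M\preceq B\,\mathbb E_Rxx^\top.\tag{6}$$

Before each update, choose coordinates in which $\mathbb E_Rxx^\top=I$. Then $|M^{1/2}v|^2\le_sB$, so the pseudo-moments of $M^{1/2}v$ are bounded. The last sample property therefore transfers (1) and Lemma A.1 to $\mathcal H$. For all pseudo-expectations of degree $4$ and $k_0$ respectively,
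$$\operatorname{avg}_{\mathcal H}\tilde{\mathbb E}(v\cdot x)^4\le2C_1B^2,\qquad\operatorname{avg}_{\mathcal H}\tilde{\mathbb E}[\psi(v\cdot x)\,v^\top Mv]\le2\eta.\tag{7}$$

A round consists of filtering followed by trimming. The procedure stops after the filtering of a round chosen uniformly in $\{1,\dots,T\}$. It aborts if an operation is undefined.

*Filtering.* Maximize $\mathbb E_R\phi$, where $\phi(x)=\tilde{\mathbb E}(v\cdot x)^4$, over pseudo-expectations of degree $4$, to accuracy $1$. If the value found is at least $\Lambda$, multiply each weight by $1-\phi(x)/\max\phi$, the maximum being over points of positive weight, and repeat.

Each repetition removes a point. By (6) and (7), at most a share $4C_1B^2/(a\Lambda)=a/4$ of the removed weight comes from $\mathcal G$. Since $|\mathcal S|\le g/a$, all filtering steps together remove at most $g/4$ from $\mathcal G$. When filtering ends, $\mathbb E_R(v\cdot x)^4\le2\Lambda$ for all unit $v$.

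*Trimming.* Write $b(x)=\tilde{\mathbb E}\psi(v\cdot x)$. Maximize the concave function $\mathbb E_R\min\{1,b\}^{1/2}$ over pseudo-expectations of degree $k_0$, to accuracy $a^2/128$. Draw $x_0$ from $R$ and form
$$Q=\tilde{\mathbb E}[\psi(v\cdot x_0)\,vv^\top]/b(x_0).$$
This matrix is positive semidefinite with trace one. Delete all points with $x^\top Qx>1/2$.

Under $R$, the variable $x^\top Qx$ has mean $1$ and second moment at most $2\Lambda$. By the Paley–Zygmund inequality, trimming deletes a share at least $1/(8\Lambda)$ of the weight, hence a weight of at least $g/(16\Lambda)$.

*Trimming spares $\mathcal G$.* Suppose that, after filtering, some unit $v_*$ has $v_*^\top Mv_*<(a\delta/4)^2$. By (6) and Markov's inequality, the set $\mathcal G'=\{x\in\mathcal G:|v_*\cdot x|\le\delta\}$ has $R(\mathcal G')\ge a/4$.

Mix the computed pseudo-expectation with evaluation at $v_*$, giving the latter weight $a^2/64$. The contribution of $\mathcal G'$ to the objective becomes at least $a^2/32$, and that of its complement drops by at most $a^2/64$. By near-optimality, $\mathcal G'$ already contributed at least $a^2/128=2\zeta$. Hence
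$$R\{x\in\mathcal G:b(x)\ge\zeta^2\}\ge\zeta .$$
By (6), (7) and Markov's inequality, the points of $\mathcal G$ with $\tilde{\mathbb E}[\psi(v\cdot x)v^\top Mv]>8\eta/(a\zeta)$ have $R$-mass at most $\zeta/2$. So, with probability at least $\zeta/2$,
$$\operatorname{tr}(QM)\le8\eta/(a\zeta^3).$$
In that case trimming deletes at most $4|\mathcal H|\operatorname{tr}(QM)\le g/(4T)$ points of $\mathcal G$.

Up to $T$ such trimmings preserve the invariant, but $T$ of them would delete more than the initial weight. Therefore, with probability at least $(\zeta/2)^T/T$, the procedure stops at a round where the invariant holds and no such $v_*$ exists. Together with (6) and the fourth-moment bound, this gives (5) for $A$ large enough. ∎

### A.4 Proof of Theorem 3.1

Let $f=h(w\cdot x)$. In the analysis we use coordinates where $X$ is isotropic and $|w|=1$, and we write $Z=w\cdot X$. With $s$ the standard deviation of $Y$, put
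$$y=\frac{Y-\mathbb EY}s,\qquad F=\frac{f(X)-\mathbb EY}s,\qquad r=\mathbb E(y-F)^2.$$
Then $\mathbb Ey=0$, $\mathbb Ey^2=1$ and $|y|\le1/\varepsilon$.

For a cut by a halfspace $G$, let $q_1=\mathbb P(G)$, $e_1=\mathbb E[y^2\mathbf 1_G]$ and $e_2=1-e_1$. Since a variance is at most a second moment,
$$q_is_i^2/s^2\le e_i.\tag{8}$$
Call a direction $v$ *$\kappa$-informative* if some halfspace $G=\{v\cdot x>t\}$ satisfies
$$\max\big\{|\mathbb E[y\mathbf 1_G]|,\ |\mathbb E[(y^2-1)\mathbf 1_G]|\big\}\ge2\kappa .$$
We need four lemmas.

**Lemma A.3 (From a direction to a cut).** *Suppose that a recorded direction is $\kappa$-informative and that $\beta\le\min\{1/24,\kappa^2/8\}$. Then, with probability at least $1/2$, step 3 of Candidates lists a $(\kappa^2\varepsilon^2/4)$-useful cut.*

*Proof.* With that probability, some listed halfspace differs from $G$ on a set of mass at most $\kappa\varepsilon^2$. For this halfspace the maximum above is at least $\kappa$, which forces $q_1,q_2\ge\kappa\varepsilon^2$.

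If the first term is at least $\kappa$, the variance decomposition gives $\sum q_is_i^2/s^2\le1-4\kappa^2$. If the second is, then $|e_1-q_1|\ge\kappa$, and so $\sum\sqrt{q_ie_i}\le\sqrt{1-\kappa^2}$. By Jensen's inequality in the first case and by (8) in the second, $\sum q_is_i/s\le1-\kappa^2/2$.

Finally, by (8), replacing $q_i$ with $q_i^{1-\beta}$ increases each term by at most $q_i^{1/2-\beta}-q_i^{1/2}\le\beta$. The gain is thus at least $\kappa^2/4$. ∎

**Lemma A.4 (Bounded links).** *For all $J,L,\eta$ there is $k$ such that every function of $Z$ that is bounded by $L$ and has $J$ monotone pieces is within $\eta$, in $L^2$, of a polynomial in $Z$ of degree at most $k$.*

*Proof.* Up to a constant and a null set, such a function is a signed mixture of indicators $\mathbf 1\{Z>t\}$, of total mass at most $4JL$. It suffices to approximate these indicators uniformly. By (F3), to any given accuracy, each is close in $L^2$ to a constant or to one of finitely many fixed continuous ramps. Apply (F4), with $c=1/4$, to each ramp. ∎

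The next lemma uses polynomials adapted to the law of $X$, as in [18], and a dimension reduction in the spirit of [8].

**Lemma A.5 (From a polynomial to a direction).** *For every $k$ there are $\kappa_k>0$ and a polynomial-time procedure with the following property. If $\mathbb E(y-P(Z))^2\le1/2$ for some polynomial $P$ of degree at most $k$, then, with probability at least $1/2$, the procedure returns a list containing a $\kappa_k$-informative direction.*

*Proof.* Constants here depend only on $k$. Let $\mathcal A_j(x)$ be the tensor of $j$-th derivatives of $\theta\mapsto e^{\theta\cdot x}/\mathbb Ee^{\theta\cdot X}$ at $0$. For $j\ge1$ it has mean zero, and for a symmetric tensor $T$,
$$\partial_i\langle\mathcal A_j,T\rangle=j\langle\mathcal A_{j-1},T_{i,\cdot}\rangle .$$
By (F1) and induction, $\mathbb E\langle\mathcal A_j(X),T\rangle^2\le C_0^j(j!)^2\|T\|^2$, in Frobenius norm. Hence the tensors $T_j=\mathbb E[y\mathcal A_j(X)]$ have bounded norm.

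For a unit vector $v$, we have $\langle\mathcal A_j(x),v^{\otimes j}\rangle=a_{j,v}(v\cdot x)$, where $a_{j,v}$ is a monic polynomial of degree $j$ with bounded coefficients.

The hypothesis gives $\mathbb E[yP(Z)]\ge1/4$ and $\|P(Z)\|_2\le2$. By Chebyshev's inequality and (F3), $|P|\le4$ on a subset of $[-2,2]$ of measure at least $1/2$. By the Remez inequality, $P$ has bounded coefficients. Expanding $P$ in the polynomials $a_{j,w}$, we find $1\le j\le k$ with $|\langle T_j,w^{\otimes j}\rangle|\ge c$.

View $T_j$ as a $d\times d^{j-1}$ matrix. Let $V$ be spanned by its left singular vectors with singular value at least $c/(4k)$. The dimension of $V$ is bounded. Projecting the $j$ copies of $w$ onto $V$, one at a time, changes $\langle T_j,w^{\otimes j}\rangle$ by at most $c/4$. So a net of bounded size on the unit sphere of $V$ contains a vector $v$ with
$$\frac c2\le|\langle T_j,v^{\otimes j}\rangle|=\Big|\int a_{j,v}'(t)\,\mathbb E[y\mathbf 1\{v\cdot X>t\}]\,dt\Big| .$$
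By (F3) and $\mathbb Ey=0$, the expectation in the integral is at most $e^{(1-|t|)/2}$ in absolute value. Its absolute value must therefore exceed a positive constant at some $t$.

The procedure returns these nets for all $j\le k$. It works in empirically isotropic coordinates and with estimated tensors. A true covariance between $I/2$ and $2I$, a mean of norm at most $1$, and a small constant error in Frobenius norm only change the constants above. ∎

We now fix $\theta=\gamma^2/256$ and $\alpha=\theta/(40J)$, and run Isolate with this $\alpha$. Let $A$ be the constant of Lemma A.2. We take $L$ large in terms of $\alpha$ and $A$, and measure the agreement of $y$ and $F$ above level $L$ by
$$\Theta=\sum_\pm\int_L^\infty2\lambda\,\mathbb P(\pm y>\lambda,\ \pm F>\lambda)\,d\lambda .$$

**Lemma A.6 (Rare events).** *Suppose that $r<1$, $\Theta\ge\theta$ and $\beta\le1/24$. Then, with probability at least $1/(2A)$, step 1 of Candidates lists an $(\varepsilon^3/C)$-useful cut or records a $2\alpha$-informative direction. Here $C$ depends only on $A$.*

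*Proof.* Split $\Theta$ according to the sign and the monotone piece of $h$. One of the resulting terms, of which there are at most $2J$, is at least $20\alpha$. By symmetry, assume that its sign is positive.

Let $S_\lambda=\{y>\lambda\}$, and let $H_\lambda$ be the part of $\{F>\lambda\}$ in the chosen piece. Then $H_\lambda=\{Z\in I_\lambda\}$ for intervals $I_\lambda$ that decrease with $\lambda$. Since $\|F\|_2\le2$, we have $\mathbb P(H_\lambda)\le4/\lambda^2$.

Call $\lambda\ge L$ *good* if
$$\mathbb P(S_\lambda\cap H_\lambda)\ge\max\{\alpha\mathbb P(S_\lambda),\ \alpha\mathbb P(H_\lambda),\ \lambda^{-5/2}\}.$$
The other levels contribute at most $\alpha(\mathbb Ey^2+\mathbb EF^2)+4/\sqrt L\le10\alpha$ to the chosen term. Therefore
$$\int_{\rm good}2\lambda\,\mathbb P(S_\lambda\cap H_\lambda)\,d\lambda\ge10\alpha.\tag{9}$$

Good levels are at most $1/\varepsilon$. Fix a good $\lambda$ that is at least half their supremum, and drop the index $\lambda$ from $S$, $H$ and $I$. Put $p=\mathbb P(H)\ge\lambda^{-5/2}\ge\varepsilon^3$. Lemma A.2 applies to $S$ and $H$. We assume that its conclusion holds and that the sampling estimates below are accurate, which happens with probability at least $1/(2A)$.

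Of the two sets $\{Z\ge\inf I\}$ and $\{Z\le\sup I\}$, let $\bar H$ be the one of smaller mass, and call this mass $\bar p$.

*Case 1: $\bar p\le p\lambda^{3/2}$.* Write $\bar H=\{\ell_*\ge0\}$, with $\ell_*$ affine and $\mathbb E[\ell_*^2\mid\bar H]=1$. Since $H$ is the part of $\bar H$ where $\ell_*$ is smallest, $\mathbb E[\ell_*^2\mid H]\le1$. By (5), the mean $z$ of $R$ satisfies $\ell_*(z)+b\ge1$, where $b=\sqrt A+1$.

By (F2), $\mathbb P(\ell_*\ge c)\ge\bar p/2$ for a universal $c>0$. The function $t\mapsto\mathbb P(\ell_*\ge t)$ is log-concave, so $\mathbb P(\ell_*\ge-t)\le2^{t/c}\bar p$ for $t\ge0$. Hence $\mathbb E(\ell_*+b)_+\le(1+b2^{b/c})\bar p$.

The function $(\ell_*+b)/(\ell_*(z)+b)$ is feasible in step 1(a). So the halfspace $G=\{\ell\ge1\}$ listed there contains at most a constant multiple of $\bar pN$ observations.

Under $R$, the variable $\ell-1$ is centered with kurtosis at most $A$. By Hölder's inequality, it is nonnegative with probability at least $1/(4A)$. So $G$ contains at least $pN/(4A^2)$ observations from $S$. By uniform convergence, for some $A'\ge1$ depending only on $A$,
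$$p/A'\le q_1\le A'\bar p,\qquad e_1\ge\lambda^2p/A'.$$
For large $L$ this gives $q_1\le4A'\lambda^{-1/2}\le1/2$ and
$$q_1^{1/2-\beta}e_1^{1/2}=e_1\,(q_1/e_1)^{1/2}q_1^{-\beta}\le e_1\cdot A'\lambda^{-1/4}\cdot A'\lambda^{1/8}\le e_1/4 .$$
By (8), the gain is at least $1-\sqrt{1-e_1}-e_1/4\ge e_1/4$. Thus $G$ is $\varepsilon^3/(4A')$-useful.

*Case 2: $\bar p>p\lambda^{3/2}$.* Each side of the slab $H$ has mass at least $\bar p/2$. By (F3), the density of $Z$ on $I$ is at least $c\bar p$, so $I$ has length at most $Cp/\bar p$. The function $Z-\inf I$ thus has variance one and is at most $Cp/\bar p$ on $H$.

Write the minimizer of step 1(b), after rescaling, as $\ell(x)=v\cdot x+t$ with $|v|=1$. By (5) and the accuracy of the sample covariance,
$$\mathbb E[\ell^2\mid H]\le(CAp/\bar p)^2 .$$
For a unit vector $u\perp w$, the density of $u\cdot X$ given any value of $Z$ in $I$ is at most $C/\bar p$, by (F3). Its conditional variance is therefore at least $c\bar p^2$. Apply this to the component of $v$ orthogonal to $w$. After possibly changing the sign of $v$, we get
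$$|v-w|\le CAp/\bar p^2\le CA/(p\lambda^3)\le CA\lambda^{-1/2}.$$
By (F3), for large $L$, we have $\mathbb P(|(v-w)\cdot X|>\lambda^{-1/4})\le\lambda^{-3}$.

Let $D$ be the set of $x$ such that $v\cdot x$ is within $\lambda^{-1/4}$ of $I_L$. Then
$$\mathbb P(H_L\setminus D)\le\lambda^{-3},\qquad\mathbb P(D)\le4L^{-2}+4\lambda^{-1/4}+\lambda^{-3}\le9L^{-1/4}.$$
All good levels lie in $[L,2\lambda]$, so (9) gives $\mathbb E[y^2\mathbf 1_D]\ge10\alpha-4/\lambda$. For large $L$, it follows that $\mathbb E[(y^2-1)\mathbf 1_D]\ge8\alpha$. Since $D$ is a difference of two sets of the form $\{v\cdot x>t\}$, up to a null set, the direction $v$ is $2\alpha$-informative. ∎

We can now prove the theorem. Take $k$ from Lemma A.4 with $\eta=\gamma/32$. Then set $\kappa=\min\{2\alpha,\kappa_k\}$ and $\beta=\min\{1/24,\kappa^2/8\}$. The choice of $L$ did not depend on $k$ or $\beta$.

If $r\ge1$, the constant $\mathbb EY$ satisfies the first alternative. If $r<1$ and $\Theta\ge\theta$, Lemmas A.6 and A.3 give the second.

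Suppose finally that $r<1$ and $\Theta<\theta$. Let $F_L$ be $F$ clipped to $[-L,L]$, and let $U=\min\{|y|,|F|\}\,\mathbf 1\{yF>0\}$. Pointwise,
$$(y-F_L)^2-(y-F)^2\le2|y|\,(U-L)_+ .$$
Indeed, when $F>L$, the left side is $u(2u'-u)$ with $u=F-L$ and $u'=y-L$. This is nonpositive if $u'\le0$, and at most $2u'\min\{u,u'\}$ otherwise. The case $F<-L$ is symmetric.

Since $\mathbb E(U-L)_+^2\le\mathbb E(U^2-L^2)_+=\Theta$, we obtain
$$\mathbb E(y-F_L)^2\le r+2\sqrt\theta=r+\gamma/8 .$$
By Lemma A.4, some polynomial $P$ of degree at most $k$ then satisfies
$$\mathbb E(y-P(Z))^2\le r+\gamma/4 .$$
If $r\ge1/4$, this is at most $(1+\gamma)r$, and the first alternative holds. If $r<1/4$, it is at most $1/2$, and Lemmas A.5 and A.3 give the second.

Step 1 of Candidates considers $O(1/\varepsilon)$ events, and every subroutine runs in polynomial time. ∎

### A.5 Proof of Theorem 3.2

We analyze SplitFit at accuracy $\varepsilon$. Fix a $[0,1]$-valued $f\in\mathcal F_J$ with $\mathcal L(f)\le\mathrm{OPT}+\varepsilon$. Rounding the responses changes the loss of any $[0,1]$-valued function by at most $2\varepsilon$. Until the last paragraph, $Y$ and $\mathcal L$ refer to the rounded responses.

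We estimate $\mathbb P(K)$ within $\varepsilon^{1/\beta}$ and $s_K$ within $\varepsilon$. We estimate the gain and relative masses of each listed cut within $\tau/4$. When these estimates are accurate, every cut that is made is $\tau/4$-useful, and a cut is made whenever a $\tau$-useful one is listed. Only cells of mass at least $\varepsilon^{1/\beta}$ are cut. So every cell has mass at least $\tau\varepsilon^{1/\beta}/4$, and there are at most
$$n_0=8/(\tau\varepsilon^{1/\beta})$$
cells in all.

Each cell can thus be sampled by rejection at polynomial cost. It is determined by earlier observations, so the fresh ones that fall in it are independent draws from its conditional law. With polynomially many observations and repetitions, we ensure the following in each cell, except with probability $\varepsilon/n_0$.

- All estimates have the stated accuracy, and rejection sampling stays within a fixed polynomial budget.
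- If the cell reaches step 2 and the second alternative of Theorem 3.1 holds, a $\tau$-useful cut is listed.
- If the cell is a leaf, the conditional loss of the least-squares fit is within $\varepsilon$ of that of the best polynomial of degree at most $k$.

For the last point, apply (F2) and Chebyshev's inequality to the empirical Gram matrix and to the empirical correlations with $Y$, in an orthonormal polynomial basis. The algorithm halts if it exceeds its budget. With probability at least $1-\varepsilon$, all three statements hold in every cell.

No cut increases the total impurity, so $\sum_K\Psi(K)\le\Psi(\mathbb R^d)\le1$, where the sum is over the leaves. There are three kinds of leaves.

1. Leaves with $\mathbb P(K)\le3\varepsilon^{1/\beta}$. The total loss of the best constants on them is
$$\sum\mathbb P(K)s_K^2\le\sum\mathbb P(K)^\beta\Psi(K)\le3\varepsilon .$$
2. Leaves with $s_K\le3\varepsilon$. The total loss of the best constants on them is at most $9\varepsilon^2$.
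3. Leaves declared in step 2. In each of them the first alternative of Theorem 3.1 holds, so some polynomial has conditional loss at most $1+\gamma$ times that of $f$.

Clipping to $[0,1]$ cannot increase the loss. Summing over the leaves gives
$$\mathcal L(\hat f)\le(1+\gamma)\mathcal L(f)+4\varepsilon+9\varepsilon^2 .$$

For the original responses, this yields $\mathcal L(\hat f)\le(1+\gamma)\mathrm{OPT}+20\varepsilon$. Replacing $\varepsilon$ with $\varepsilon/20$ gives the theorem. ∎
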